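# VETO: How Many Plug-and-Play Agents It Takes to Steer a Multi-LLM Team

Claude

*Autonomous unpublished manuscript*

## Abstract

In a plug-and-play team of language models, some agents are replaced by stronger ones while the rest stay frozen. Existing guarantees do not say how many replacements it takes to determine the team's answer. We settle this for teams of $n$ agents that take turns in a shared context and return one of $M$ answers, when agents may be swapped during the episode.

In every team, however long its conversation,
$$(1+o(1))\sqrt{2n(M-1)\ln(1/\varepsilon)}$$
swaps force some answer with probability $1-\varepsilon$, as $\varepsilon\to0$ with $M\ln(1/\varepsilon)=o(n)$. If the team treats answers symmetrically, any desired answer can be forced. The constant is optimal: it is attained by the team in which each agent vetoes one random answer. For an arbitrary budget $k$ and $M\le n$, the best guaranteed probability is $\Theta(\min\{1,(1+k^2/n)/M\})$. These results also determine the min-entropy achievable by full-information random selection against adaptive corruptions.

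## 1 Introduction

Teams of small language models are an economical alternative to one large model, and modularity is part of their appeal. In Sequential Agent Tuning (SAT), Xie, Xu, Fan and Liu [1] let an agent be exchanged for a stronger one without retraining its teammates. Their theory concerns the survival of an improvement certificate under this exchange. Their experiments show that the actual gain depends heavily on how many agents are exchanged, and other work finds that teams often fail to follow an expert member [2]. This raises a basic question: *How many agents of a frozen team must be replaced before the replacements decide the answer?*

A general answer must cover arbitrary conversations. Frozen agents may speak many times, test one another, and ignore anyone who behaves unusually. With two answers, this is the adaptive coin-flipping problem of Ben-Or and Linial [3], whose threshold is $\sqrt n$ up to logarithmic factors [4]. Reasoning tasks have many candidate answers. Concentration of measure suggests that $M$ answers should raise the threshold only to $\sqrt{n\log M}$.

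We show that the threshold is instead $\sqrt{nM}$, for $M\le n$. The proof constructs $M$ swap rules at once, one for each answer. A fixed-point argument arranges that every agent's messages rule out its being a replacement under at least one of these rules. Thus every team behaves as if each agent cast a veto, and a convexity inequality shows that one veto per agent is the hardest case. Our contributions are:

- A steering guarantee for all teams, independent of conversation length, with the optimal constant for every $M$ (Theorem 4.1).
- The optimal success probability at every budget, within constant factors for $M\le n$ and with an explicit gap for larger $M$ (Theorem 4.2).
- An explicit team, the veto tournament, that attains the latter upper bound (Sec. 5).

## 2 Related Work

**Plug-and-Play Teams.** SAT [1] and TeamTR [5] control changes to a team through per-agent trust regions. We retain SAT's factorization of the team into agent-wise terms. We limit the number of agents that change, and bound the resulting success probability itself.

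**Adaptive Coin Flipping.** Ben-Or and Linial [3] conjectured that majority is essentially the most resilient binary protocol. Lichtenstein, Linial and Saks [6] proved this when each party sends one bit. Up to logarithmic factors, Kalai, Komargodski and Raz [7] proved it for one long message per party, and Haitner and Karidi-Heller [4] for arbitrary protocols.

The last of these is the closest earlier work. We borrow its idea of corrupting parties at random and altering their messages only mildly. Its failure probability is $1/\log\log n$, and its authors ask for a much smaller one. The case $M=2$ of Theorem 4.1 provides that, but our focus is the dependence on $M$. Binary attacks cannot be applied bit by bit, because a later attack can undo an earlier one. Indeed, Theorem 4.1 rules out any bound of the form $\sqrt n\,\mathrm{polylog}(nM)$.

**Swapping After a Preview.** A strongly adaptive adversary reads a message before deciding whether to corrupt its sender [8]. Etesami, Mahloujifar and Mahmoody [9] show that, with one message per party, $O(\sqrt{n\ln(1/(p\varepsilon))})$ such corruptions force any event of probability $p$, except with probability $\varepsilon$. Related many-turn attacks appear in Efron's work on Byzantine agreement [10]. Our swaps have no preview, and this changes the dependence on $M$ exponentially.

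**Random Selection and Elimination.** Goldreich, Goldwasser and Linial [11] study many outcomes against a static coalition. We use their observation that $k$ parties can raise a probability $p$ to $p^{1-k/n}$, and include its short proof. Random elimination appears in Saks's baton passing [12], and voting by veto is classical [13]. We know of no earlier tight bounds for many outcomes under adaptive corruption without preview.

## 3 Preliminaries

**Teams and policies.** Fix a prompt. A *team* is a finite rooted tree whose nodes are shared contexts. At an internal node $h$, an agent $\iota(h)\in[n]$ draws a message $a\sim\pi(\cdot\mid h)$, and the context becomes $ha$. Every edge has positive probability. Each leaf $x$, called a *transcript*, has an answer $A(x)\in[M]$, where $M\ge2$. Write $P(h)$ for the probability of reaching $h$.

This is the masked-activation model of [1] with one active agent per state and no outside randomness after the prompt. It is also the full-information model of [4]. The depth, the message sets and the speaking order are arbitrary.

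**Swap rules.** Just before an agent speaks, a *swap rule* may replace it. The decision may depend on the past and on private coins, but not on the message about to be drawn. The rule chooses all subsequent messages of a swapped agent. The other agents, called *original*, continue to use $\pi$.

Let $J_k(b)$ be the largest probability of answer $b$ under a rule that never swaps more than $k$ agents. Define
$$J^*(n,k,M)=\inf_{\text{teams}}\ \max_{b\in[M]}J_k(b).$$

The maximum over $b$ is necessary, since a team could always return the same answer. Call a team *neutral* if, for any $b,c$, some automorphism of the tree preserves $\iota$ and $\pi$ and maps $A^{-1}(b)$ onto $A^{-1}(c)$. This describes frozen agents with no preference among the answers. For a neutral team, $J_k(b)$ does not depend on $b$, so it is the accuracy attainable by $k$ replacements that know the correct answer.

**Two standard tools.** If $N$ is a sum of independent Bernoulli variables and $\mathbb EN\le m\le k$, the Chernoff bound gives
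$$\Pr[N\ge k]\le e^{-(k\ln(k/m)-k+m)}\le e^{-(k-m)^2/(2k)}.\tag{1}$$

Kolmogorov's lower bound [14, Theorem 5.2.2] states that for each $\gamma>0$ there are $x_0,c_0>0$ with the following property. If $S$ is a sum of independent centered variables bounded by $1$ in absolute value, with total variance $\sigma^2$, then
$$\Pr[S>x\sigma]\ge e^{-(1+\gamma)x^2/2}\qquad\text{for }x_0\le x\le c_0\sigma.\tag{2}$$

## 4 Theoretical Framework

### 4.1 Main Theoretical Guarantee

In the **veto team**, each agent in turn names a uniformly random answer, and the answer named least often wins. Agent 1's message also includes an independent, uniformly random order for breaking ties. This team is neutral.

**Theorem 4.1 (Sharp steering threshold).** Let $1\le k\le n$.

(a) Every team has an answer $b$ with
$$1-J_k(b)\le 2\exp\left(-\frac{k^2}{2\big(\sqrt{n(M-1)}+\sqrt k\big)^2}\right).$$

(b) In the veto team, every answer $b$ has
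$$1-J_k(b)\ge\Pr\big[\mathrm{Bin}(n-k,1/M)>n/M\big].$$

(c) Let $k^*$ be the least $k$ with $J^*(n,k,M)\ge1-\varepsilon$. If $\varepsilon\to0$ and $M\ln(1/\varepsilon)/n\to0$, with $M$ fixed or growing, then
$$k^*=(1+o(1))\sqrt{2n(M-1)\ln(1/\varepsilon)}.$$

**Theorem 4.2 (All budgets).** For $0\le k\le n$, put
$$\beta=\frac kn\ln\max\{1,M/n\},\qquad B=\min\left\{1,\ \frac{(1+k^2/n)\,e^\beta}{M}\right\}.$$
There are absolute constants $c,C>0$ such that
$$\frac{cB}{(1+\beta)^2}\le J^*(n,k,M)\le CB.$$
A neutral team attains the upper bound. In particular, whenever $\beta=O(1)$, which includes all $M\le n$,
$$J^*(n,k,M)=\Theta\left(\min\left\{1,\frac{1+k^2/n}{M}\right\}\right).$$

**Remark (High-level interpretation).** For $\beta=O(1)$ and $k\le\sqrt{nM}$, plugging in $k$ experts multiplies a neutral team's accuracy by at least a constant times $1+k^2/n$, and no larger guarantee is possible.

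If the replacements are hostile, the same statement says that the best team loses $\log_2(1+k^2/n)\pm O(1)$ of its $\log_2M$ bits of min-entropy.

Preview makes a large difference. With it, $O(\sqrt{n\ln(M/\varepsilon)})$ swaps steer the veto team [9]. Without it, the cost grows as $\sqrt M$.

### 4.2 Swap Profiles: definition and per-agent control

**Definition (swap profile).** A *profile* consists of numbers $\kappa(h)\in(0,1]$ at internal nodes and numbers $u_i^c(h)\ge0$ for every node $h$, agent $i$ and answer $c$, such that:

- **(P1)** $u_i^c$ vanishes at the root, and $u_i^c(ha)=u_i^c(h)$ unless $i=\iota(h)$.
- **(P2)** For $i=\iota(h)$ and every $c$,
$$\kappa(h)\sum_a\pi(a\mid h)\,e^{u_i^c(ha)}=e^{u_i^c(h)}.$$
- **(P3)** $\min_c u_i^c(h)=0$ for all $i$ and $h$.

Let $P_i(h)$ and $K_i(h)$ be the products of $\pi$ and of $\kappa$, respectively, over agent $i$'s steps on the path to $h$. Put
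$$K=\prod_iK_i,\qquad U^c=\sum_i u_i^c,\qquad \bar U=\frac1M\sum_cU^c,\qquad Q^c=PKe^{U^c}.$$

The **local rule for answer $b$** acts as follows at a node $h$ with $i=\iota(h)$:

1. If agent $i$ is original, swap it with probability $1-\kappa(h)$.
2. If it has been swapped, now or earlier, send $a$ with probability proportional to $\pi(a\mid h)(e^{u_i^b(ha)}-1)$.

Each agent uses independent coins, so this rule needs no coordinator.

**Lemma 4.3 (Realization).** Under the local rule for $b$, the transcript has law $Q^b$. Given the transcript $x$, agents are swapped independently, with probabilities $1-e^{-u_i^b(x)}$.

If some agents use other context-dependent policies instead, each remaining agent still contributes the factor $P_iK_ie^{u_i^b}$ to the transcript law. The conditional statement still holds for the remaining agents.

*Proof.* Fix $i$ and feed it the other agents' messages in $h$. We claim that it produces its own messages in $h$ and ends

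- original, with probability $P_i(h)K_i(h)$;
- swapped, with probability $P_i(h)K_i(h)(e^{u_i^b(h)}-1)$.

This holds at the root, and only agent $i$'s steps change these quantities. At such a step, write $u=u_i^b(h)$ and $\kappa=\kappa(h)$. The first probability is multiplied by $\kappa\,\pi(a\mid h)$, as required.

After the swap decision, the swapped mass is $P_iK_i(e^u-\kappa)$. By (P2), the normalizing constant in step 2 is $(e^u-\kappa)/\kappa$. The swapped mass at $ha$ is therefore
$$P_i(h)K_i(h)\,\kappa\,\pi(a\mid h)\big(e^{u_i^b(ha)}-1\big),$$
as required. If the normalizing constant is zero, the swapped mass and this expression both vanish.

The agents use independent coins, so joint probabilities are products of these agent-wise factors. All the assertions follow. ∎

By (P3), each agent has an answer $c$ such that, under the rule for $c$, its messages prove that it is original. This is its implicit veto.

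### 4.3 Aligning the Profile with the Answer

The next lemma makes the team's answer a most likely explanation, for a suitable prior, of which local rule is running.

**Lemma 4.4 (Fixed point).** For every team and every $\tau>0$, there are a profile, weights $\alpha_c>0$ and numbers $z(x)>0$ such that
$$\alpha_cQ^c(x)=z(x)\,e^{g(x)\mathbf 1\{c=A(x)\}},\qquad g(x)=\frac M{M-1}\big(\tau-\bar U(x)\big)_+,\tag{3}$$
for all answers $c$ and transcripts $x$.

*Proof.* Let $\Delta$ be the set of probability vectors on $[M]$ whose entries are all at least $e^{-2\tau}/M$. Consider an assignment $\lambda(h)\in\Delta$ to every node.

Define $u$ from the root downwards, using (P1) and, for $i=\iota(h)$,
$$\theta(h,a)=\max_c\frac{e^{-u_i^c(h)}\lambda_c(h)}{\lambda_c(ha)},\qquad u_i^c(ha)=u_i^c(h)+\ln\frac{\theta(h,a)\lambda_c(ha)}{\lambda_c(h)}.$$
The choice of $\theta$ ensures (P3). Hence $u\ge0$, and the function $g$ in (3) lies in $[0,2\tau]$. Put
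$$\kappa(h)=\Big(\sum_a\pi(a\mid h)\theta(h,a)\Big)^{-1}.$$

Define a new assignment $F\lambda$, at internal nodes and at leaves respectively, by
$$(F\lambda)(h)=\kappa(h)\sum_a\pi(a\mid h)\theta(h,a)\lambda(ha),\qquad (F\lambda)_c(x)=\frac{e^{g(x)\mathbf 1\{c=A(x)\}}}{M-1+e^{g(x)}}.$$
The first vector is a convex combination of points of $\Delta$. The second lies in $\Delta$ because $0\le g\le2\tau$. Thus $F$ is a continuous self-map of a nonempty, compact, convex, finite-dimensional set. By Brouwer's theorem it has a fixed point $\lambda$.

At this fixed point,
$$\kappa(h)\sum_a\pi(a\mid h)e^{u_i^c(ha)}=e^{u_i^c(h)}\frac{(F\lambda)_c(h)}{\lambda_c(h)}=e^{u_i^c(h)},$$
which is (P2). Choosing $c$ with $u_i^c(h)=0$ shows that $\kappa(h)\le1$. So we have a profile.

Finally,
$$\frac{Q^c(ha)}{Q^c(h)}=\kappa(h)\pi(a\mid h)\theta(h,a)\cdot\frac{\lambda_c(ha)}{\lambda_c(h)}.$$
Multiply along the path to $x$ and set $\alpha=\lambda(\text{root})$. Then $\alpha_cQ^c(x)$ equals $\lambda_c(x)$ times a positive factor that does not depend on $c$. The fixed-point equation at $x$ gives (3). ∎

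### 4.4 Information-Theoretic Envelope

We now show that the $M$ laws overlap little wherever $\bar U$ is large. Let $G$ be their geometric mean:
$$G=\Big(\prod_cQ^c\Big)^{1/M}=PKe^{\bar U}.$$
With $\mu=1/(M-1)$, define the convex function
$$\Psi(t)=\ln\frac{e^{-t}+(M-1)e^{\mu t}}{M},\qquad t\ge0.$$

**Lemma 4.5 (Veto inequality).** Every profile satisfies
$$\sum_xG(x)\,e^{n\Psi(\bar U(x)/n)}\le1.\tag{4}$$
Moreover, $0\le\Psi'\le\mu$ and $\Psi(t)\ge\frac\mu2(1-e^{-t})^2$.

*Proof.* Put
$$R(h)=P(h)K(h)\prod_i\Big(\frac1M\sum_ce^{u_i^c(h)}\Big).$$
By (P1) and (P2), $R$ equals $1$ at the root and $\sum_aR(ha)=R(h)$. Hence $\sum_xR(x)=1$.

Fix a transcript and let $\bar u_i=\frac1M\sum_cu_i^c$. By (P3), one of the $u_i^c$ is zero. Jensen's inequality for the other $M-1$ gives
$$\frac1M\sum_ce^{u_i^c}\ge\frac{1+(M-1)e^{M\bar u_i/(M-1)}}M=e^{\bar u_i+\Psi(\bar u_i)}.$$
Multiplying over $i$ and using convexity of $\Psi$ yields $R\ge Ge^{n\Psi(\bar U/n)}$. This proves (4).

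With $w=e^{-(1+\mu)t}$, we have
$$\Psi'(t)=\mu\,\frac{1-w}{1+\mu w}\in[0,\mu].$$
The inequality $\frac{1-w}{1+\mu w}\ge1-e^{-t}$ is equivalent to $e^{\mu t}\ge1+\mu(1-e^{-t})$, which holds because $t\ge1-e^{-t}$. Therefore $\Psi'(t)\ge\mu(1-e^{-t})e^{-t}$. Integrating from $\Psi(0)=0$ completes the proof. ∎

### 4.5 Steering Guarantees

**Proposition 4.6.** For every team and every $0<m<n$, there are a profile, an answer $b$ and a set $\mathcal G\subseteq A^{-1}(b)$ such that
$$Q^b(\mathcal G)\ge1-e^{-m^2/(2n(M-1))},\qquad \sum_i\big(1-e^{-u_i^b(x)}\big)\le m\quad\text{for all }x\in\mathcal G.$$

*Proof.* Choose $t$ with $1-e^{-t}=m/n$ and apply Lemma 4.4 with $\tau=nt$. Let $b$ maximize $\alpha_b$, and put
$$\mathcal G=\{x:A(x)=b,\ g(x)>0\}.$$
Let $\bar\alpha\le\alpha_b$ be the geometric mean of the weights. Taking geometric means in (3) gives $\bar\alpha G=ze^{g/M}$. Consequently,
$$Q^b(x)\le G(x)\exp\Big(g(x)\mathbf 1\{b=A(x)\}-g(x)/M\Big).\tag{5}$$

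If $x\notin\mathcal G$, then (5) reads $Q^b\le Ge^{-\mu(nt-\bar U)_+}$. Since $0\le\Psi'\le\mu$,
$$n\Psi(\bar U/n)+\mu(nt-\bar U)_+\ge n\Psi(t).$$
Summing over $x\notin\mathcal G$ and applying Lemma 4.5 gives
$$1-Q^b(\mathcal G)\le e^{-n\Psi(t)}\le e^{-m^2/(2n(M-1))}.$$

If $x\in\mathcal G$, then (5) gives
$$U^b-\bar U=\ln(Q^b/G)\le(1-1/M)\,g=nt-\bar U.$$
Thus $U^b\le nt$. By concavity, $\sum_i(1-e^{-u_i^b})\le n(1-e^{-t})=m$. ∎

*Proof of Theorem 4.1.* **(a)** Run the local rule from Proposition 4.6, but decline every swap after the $k$-th. This cap is the only use of a shared counter. It leaves unchanged every execution that needs at most $k$ swaps. By Lemma 4.3 and (1), for $0<m<k$,
$$1-J_k(b)\le e^{-m^2/(2n(M-1))}+e^{-(k-m)^2/(2k)}.$$
Both exponents equal the one in (a) when
$$m=\frac{k\sqrt{n(M-1)}}{\sqrt{n(M-1)}+\sqrt k}.$$

**(b)** Let $V_1,V_2,\ldots$ be independent uniform answers. Because swaps have no preview, we may let the $j$-th original speaker use $V_j$. At least $n-k$ speakers are original. So $b$ receives at least $\#\{j\le n-k:V_j=b\}$ vetoes. The winner receives at most $n/M$.

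**(c)** Put $L=\ln(1/\varepsilon)$ and $k_0=\sqrt{2n(M-1)L}$. Then $L\to\infty$ and $k_0=o(n)$. Fix $\gamma\in(0,1)$.

For $k=\lceil(1+\gamma)k_0\rceil$, the bound in (a) is $2e^{-((1+\gamma)^2-o(1))L}$, which is eventually below $\varepsilon$.

For $k=\lfloor(1-\gamma)k_0\rfloor$, apply (2) to the centered binomial in (b), with
$$\sigma^2=\frac{(n-k)(M-1)}{M^2},\qquad x=\frac{k}{M\sigma}.$$
Here $x\sim(1-\gamma)\sqrt{2L}\to\infty$ and $x/\sigma\le2k/(n-k)\to0$. The failure probability is therefore at least $e^{-((1+\gamma)(1-\gamma)^2+o(1))L}$, which eventually exceeds $\varepsilon$. Since $\gamma$ is arbitrary, (c) follows. ∎

*Proof of the lower bound in Theorem 4.2.* The case $k=0$ is immediate. Otherwise put
$$k_1=\Big\lfloor\frac k{1+\beta}\Big\rfloor,\qquad k_2=k-k_1,\qquad s_0=\frac1{32}\min\Big\{1,\frac{1+k_1^2/n}M\Big\}.$$

There are a profile, an answer $b$ and a set $\mathcal G\subseteq A^{-1}(b)$ with $s:=Q^b(\mathcal G)\ge s_0$, such that the conditional mean number of swaps is at most $k_1/2$ at every $x\in\mathcal G$:

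- If $k_1^2<n$, take $u=0$, $\kappa=1$, a most likely answer $b$, and $\mathcal G=A^{-1}(b)$.
- Otherwise, use Proposition 4.6 with $m=k_1/2$ and the inequality $1-e^{-y}\ge\frac12\min\{1,y\}$.

We spend the remaining budget as in [11]. Let $Q^*=Q^b(\cdot\mid\mathcal G)$. Swap a uniformly random set $T$ of $k_2$ agents from the start, and let them use the next-message probabilities of $Q^*$, arbitrarily defined off its support. The other agents follow the local rule.

For $x\in\mathcal G$, let $\rho_i(x)$ be the product of the next-message probabilities of $Q^*$ over agent $i$'s steps, divided by $P_iK_ie^{u_i^b}$. Then $\prod_i\rho_i(x)=1/s$. By Lemma 4.3 and Jensen's inequality, $x$ now has probability
$$Q^*(x)\,\mathbb E_T\prod_{i\notin T}\rho_i(x)^{-1}\ge Q^*(x)\,s^{1-k_2/n}.$$
Given $T$ and $x\in\mathcal G$, Markov's inequality shows that at most $k_1$ further swaps occur with probability at least $1/2$. Capping the total at $k$ gives
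$$J_k(b)\ge\tfrac12\,s_0^{1-k_2/n}.$$

If $M\le n$, then $k_2=0$ and we are done. If $M>n$, then $s_0=(1+k_1^2/n)/(32M)\le n/M$, so
$$s_0^{-k_2/n}\ge e^{\beta k_2/k}\ge e^{\beta-1}.$$
Also $k/(1+\beta)\le k_1+1$, which gives $(1+k^2/n)/(1+\beta)^2\le3(1+k_1^2/n)$. Combining these estimates proves the bound. ∎

## 5 Algorithm

One veto round is optimal when near-certain success is required. With a small budget, however, replacements can aim their vetoes at the few leading rivals. The following team limits this by discarding only half of the candidates at a time.

> **Algorithm 1: Veto tournament**
>
> 1. Agent 1 announces a uniformly random tie-breaking order. All $M$ answers start as survivors.
> 2. While more than $n$ answers survive, the next agent in cyclic order removes a uniformly random survivor.
> 3. While $r>1$ answers survive, each agent in turn vetoes a uniformly random survivor, and the $\lceil r/2\rceil$ least vetoed are kept.
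> 4. Return the last survivor.

This team is neutral and does not depend on $k$.

**Lemma 5.1 (One halving round).** Suppose a round of step 3 starts with $r$ survivors, including $b$, where $4\le r\le n$. Under any rule with at most $k$ swaps, the conditional probability that $b$ is kept is at most
$$\frac12+\frac1{2r}+4\Big(\frac{k^2}{nr}\Big)^{1/6}+2\Big(\frac rn\Big)^{1/4}.$$

The proof is in the Appendix.

*Proof of the upper bound in Theorem 4.2.* Fix an answer $b$ and a swap rule.

**Halving phase.** Put $r_0=\min\{M,n\}$, $r_{j+1}=\lceil r_j/2\rceil$ and $r_*=\max\{4,k^2/n\}$. Let $\ell$ be the first index with $r_\ell<r_*$. Since $r_\ell\ge r_02^{-\ell}$, we have $2^{-\ell}\le r_*/r_0$.

For $j<\ell$, we have $r_*\le r_j\le n$ and $r_{j+1}\le\frac35r_j$. Each of the three error terms in Lemma 5.1, summed over these rounds, is therefore bounded by a geometric series with an absolute constant as its sum. Given that $b$ reaches step 3, it wins with probability at most
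$$O(2^{-\ell})=O\Big(\frac{1+k^2/n}{\min\{M,n\}}\Big).\tag{6}$$
This proves the bound for $M\le n$.

**Removal phase.** Suppose $M>n$. For $2\le j\le\lfloor M/n\rfloor$, consider the $n$ turns that reduce the number of survivors from $jn$ to $(j-1)n$. Each agent speaks once, so at least $n-k$ of these turns belong to original agents.

If $b$ is still present, each such turn removes it with conditional probability at least $1/(jn)$. Hence $b$ survives step 2 with probability at most
$$\exp\Big(-\big(1-\tfrac kn\big)\sum_{j=2}^{\lfloor M/n\rfloor}\frac1j\Big)\le\Big(\frac{2n}M\Big)^{1-k/n}\le\frac{2n}Me^\beta.$$
Multiplying by (6) completes the proof. ∎

## 6 Conclusion

The number of replacements needed to control a frozen team depends on the number of answers as strongly as on the number of agents. The worst-case threshold is $\sqrt{2n(M-1)\ln(1/\varepsilon)}$, and no amount of conversation improves asymptotically on one round of vetoes.

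The results have several limits. The steering rule comes from a fixed-point theorem and is not claimed to be efficient. It chooses whom to swap during the episode. For a team that is not neutral, the answer it can force need not be the correct one. Simultaneous messages and random tool outputs are outside the model. Finally, Theorem 4.2 leaves a factor $(1+\beta)^2$ open when $\beta$ is large.

## Appendix: Proof of Lemma 5.1

Condition on everything before the round. Put
$$\sigma=\sqrt{n/r},\qquad \eta=k/\sqrt{nr},\qquad d=\max\{1,\lceil\sigma\eta^{2/3}\rceil\}.$$
Draw independent uniform survivors $V_1,\ldots,V_n$, and let agent $i$ send $V_i$ if it is original. Let $X_c=\#\{i:V_i=c\}$, and let $X'_c$ be the actual number of vetoes against $c$.

**Effect of the swaps.** Let $D$ count the agents $i$ that speak as replacements and have $V_i=b$. Agent $i$'s status when it speaks is independent of $V_i$. Thus $\mathbb ED\le k/r$, and
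$$\Pr[D\ge d]\le\frac k{rd}.$$
Also $\sum_c(X'_c-X_c)_+\le k$, so at most $k/d$ survivors have $X'_c>X_c+d$.

Put $q=\lceil r/2\rceil-1+k/d$. Call a survivor $c$ *low* if at most $q$ survivors $c'$ satisfy $X_{c'}\le X_c-2d$.

Suppose that $D<d$ and $b$ is kept. Then $X'_b>X_b-d$. Any $c$ with $X_c\le X_b-2d$ and $X'_c\le X_c+d$ has $X'_c<X'_b$, and there are at most $\lceil r/2\rceil-1$ such survivors. Hence $b$ is low.

**Counting low survivors.** Let $Z$ be the number of ordered pairs $c\ne c'$ with $|X_c-X_{c'}|<2d$. Low survivors exist, since one with the smallest count is low. Choose a low survivor $c^*$ with the largest count.

At most $q$ survivors have count at most $X_{c^*}-2d$. If $T$ survivors have counts in $(X_{c^*}-2d,\,X_{c^*}]$, then $T(T-1)\le Z$. So at most $q+1+\sqrt Z$ survivors are low. The counts $X_c$ are exchangeable, which gives
$$\Pr[b\text{ is low}]\le\frac{q+1+\sqrt{\mathbb EZ}}r.$$

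**Anti-concentration.** For $c\ne c'$, the difference $X_c-X_{c'}$ has characteristic function $\big(1-\frac2r(1-\cos\xi)\big)^n$. For $r\ge4$ and $|\xi|\le\pi$, this lies between $0$ and $e^{-4\sigma^2\xi^2/\pi^2}$.

By Fourier inversion, each value of the difference has probability at most $\sqrt\pi/(4\sigma)\le1/(2\sigma)$. Therefore $\mathbb EZ\le2r^2d/\sigma$.

Combining the estimates,
$$\Pr[b\text{ is kept}]\le\frac{\lceil r/2\rceil}r+\frac{2k}{rd}+\sqrt{\frac{2d}\sigma}.$$
Since $k/r=\eta\sigma$, we have $k/(rd)\le\eta^{1/3}$. Since $d\le1+\sigma\eta^{2/3}$, the last term is at most $\sqrt2\,(\sigma^{-1/2}+\eta^{1/3})$. The lemma follows. ∎
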